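# Which Nearest Neighbor Rewards Generate Nearly Instance-Optimal Datasets for Noiseless Lipschitz Tasks?

Claude

*Autonomous unpublished manuscript*

## Abstract

Datasets for offline reinforcement learning (RL) are often generated with a reward $\psi(R_k)$, where $R_k$ is the distance to the $k$th nearest collected state and the shape $\psi$ is derived from Shannon, Rényi, or behavioral entropy. We determine which shapes generate datasets that compete with the best possible ones. We score a dataset by its minimax regret over all 1-Lipschitz downstream rewards on a fixed metric space of unit radius, with noiseless reward labels and known, possibly stochastic, dynamics. Suppose some collection strategy attains regret $\varepsilon$ with $n$ samples. Then repeatedly maximizing the nearest neighbor reward attains regret $O(\kappa\varepsilon)$ with $O(\kappa kn\log(2/\varepsilon))$ samples. Here $\kappa$ is the Lipschitz constant of $\psi$ divided by the least slope of a chord of $\psi$ starting at zero. The bound holds in every environment and involves no dimension, density, or covering number. Over environments of unrestricted dimension, the factor $\kappa$ in the regret and the factor $k\log(1/\varepsilon)$ in the sample size are both necessary for this generator. In particular, the behavioral entropy reward is competitive when its stabilizing constant exceeds one, and is not when that constant equals one. We also prove versions for large minibatches and for unknown deterministic Lipschitz dynamics.

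## 1 Introduction

An exploratory dataset can be relabeled with many reward functions and used to train a policy for each of them offline (Yarats et al., 2022). A common way to generate one is to maximize the entropy of the state occupancy measure (Hazan et al., 2019). In continuous spaces the entropy is replaced by a reward computed from $k$-nearest neighbor ($k$-NN) distances. This has been done for Shannon entropy (Liu & Abbeel, 2021; Seo et al., 2021; Yarats et al., 2021) and for Rényi entropy (Yuan et al., 2022).

Suttle et al. (2025) added the behavioral entropy (BE) of Suresh et al. (2024) to this list and found experimentally that the choice of entropy affects downstream performance. Their theorems concern entropy estimation. The reward that they run comes from simplifying the estimator: they drop a normalizing term, set the dimension to one, and insert a constant in the logarithms. This leaves open the question behind their experiments. How good are the datasets that these rewards generate, and how does the answer depend on the shape of the reward?

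Existing theory addresses other questions. Reward-free and reward-agnostic exploration have worst-case guarantees in tabular problems (Jin et al., 2020; Li et al., 2023; Ridel & Cohen, 2026), as does Rényi entropy maximization (Zhang et al., 2021). Al-Marjani et al. (2023) reach prescribed visit counts in tabular problems at a nearly instance-optimal rate, and Amortila et al. (2024) give bounds in terms of coverability. In metric spaces, Yang et al. (2019) bound the regret on a single task by covering numbers.

The closest competitive guarantees concern greedy covering. They include farthest-point sampling, where any point can be selected at will (Gonzalez, 1985), discovery from distributions with disjoint supports (Bubeck et al., 2013), and adaptive submodular cover (Golovin & Krause, 2011; Esfandiari et al., 2021). Downstream regret differs from a covering objective in two ways. It need not have diminishing returns. It can also be small when most visited states are uncovered, since randomness shared by all policies affects no decision. To our knowledge, no earlier result compares the regret of a $k$-NN-generated dataset with that of the best dataset obtainable in the same environment.

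This paper makes that comparison for Lipschitz tasks with noiseless labels, under a fixed bounded metric. The contributions are as follows.

- **Near instance-optimality of $k$-NN rewards.** With known dynamics, greedy $k$-NN generation matches every collection strategy up to a factor $O(\kappa)$ in regret and $O(\kappa k\log(2/\varepsilon))$ in sample size (Theorem 1). A similar bound holds at fixed points of the reward computed from large enough minibatches (Theorem 3).
- **A characterization of reward shapes.** Over environments of unrestricted dimension, the best regret factor for a nonconstant shape lies between $\kappa/4$ and $272\kappa$. The sample overhead $k\log(1/\varepsilon)$ is also necessary (Theorem 2). This classifies the Shannon, Rényi, and BE rewards.
- **Unknown dynamics.** For deterministic Lipschitz dynamics and state-action rewards, an explicit generator and offline learner compete with a rival who knows the environment. They lose factors given by the Lipschitz constant of the value functions and a logarithm (Theorem 4).

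## 2 Dataset Quality in Continuous Spaces

**Environments and Tasks.** Let $(\mathcal X,\rho)$ be a separable metric space of states, state-action pairs, or fixed features. Let $o\in\mathcal X$ be a reference point, such as a reset state, with $\rho(x,o)\le1$ for all $x$.

An *environment* is described by its nonempty set $\mathcal P$ of occupancy measures, which are Borel probability measures on $\mathcal X$. We allow a policy to be drawn at random before it is run, so $\mathcal P$ is closed under mixtures. We assume nothing else about the dynamics. All strategies below are taken to be measurable.

A *task* is a 1-Lipschitz reward $f:\mathcal X\to\mathbb R$. The value of $\nu\in\mathcal P$ is $\nu(f)=\int f\,d\nu$. A *dataset* is a finite multiset $D$ in $\mathcal X$. Every dataset contains $k$ copies of $o$, which are not counted in its size. An *offline learner* knows $\mathcal P$, sees the labels $f|_D$, and returns some $\hat\nu\in\mathcal P$.

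**Definition 1.** The **minimax regret** of $D$ is
$$\operatorname{Reg}(D)=\inf_{\text{learners}}\ \sup_{f}\ \sup_{\nu\in\mathcal P}\ \big[\nu(f)-\hat\nu(f)\big].$$

Thus one dataset must serve all tasks simultaneously.

**Competing Strategies.** We compare against a broad class of data collectors.

**Definition 2.** A **collection strategy of size $n$** is a random dataset $S$ with points $y_1,\dots,y_n$, dependent in any way, whose average law $\mu=\frac1n\sum_i\operatorname{Law}(y_i)$ lies in $\mathcal P$. A number $\varepsilon\in(0,1)$ is **$n$-achievable** if some such strategy has $\operatorname{Reg}(S)\le\varepsilon$ with probability at least $1/2$.

This includes every procedure that chooses policies adaptively and records either draws from their occupancy measures or complete episodes of a fixed length. The procedure may be tailored to the environment.

**Exact Entropy Maximization.** Sampling from a maximum-entropy policy does not compete with this class, even in one dimension. Take $\mathcal X=[0,1]$ and $o=0$. Let two actions give the uniform laws on $[0,\varepsilon/4]$ and $[1-\zeta,1]$, where $0<\zeta\le\varepsilon/4$. One sample from the second action gives regret at most $\varepsilon$, by Lemma 1 in the appendix.

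Now consider any differential entropy that is uniquely maximized by the uniform density on the union of the two intervals, as the Shannon and Rényi entropies are. Its maximizer plays the second action with probability at most $4\zeta/\varepsilon$. For any fixed $T$, a sample of size $T$ misses the second interval with probability tending to one as $\zeta\to0$. The regret is then at least $1/4$, by Lemma 1 with $f(x)=(x-\varepsilon/4)_+$. A guarantee for $k$-NN rewards must therefore use the distances themselves.

## 3 $k$-Nearest Neighbor Dataset Generation

**The Generator.** Let $R_i(x,D)$ be the distance from $x$ to its $i$th nearest element of $D$, counted with multiplicity. Then $R_k(\cdot,D)$ is 1-Lipschitz and at most 1. Fix a *shape* $\psi:[0,1]\to\mathbb R$.

To allow for imperfect policy optimization, let $\gamma\in(0,1]$ and call $\nu_*\in\mathcal P$ *$\gamma$-greedy* for a reward $U$ if
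$$\nu_*(U)-\inf_{\nu\in\mathcal P}\nu(U)\ \ge\ \gamma\Big(\sup_{\nu\in\mathcal P}\nu(U)-\inf_{\nu\in\mathcal P}\nu(U)\Big).\tag{1}$$

The generator starts from the dataset $D_0$ containing only the copies of $o$. In round $t=0,1,\dots$ it chooses $\nu_t$ that is $\gamma$-greedy for $\psi(R_k(\cdot,D_t))$. It then draws $x_t\sim\nu_t$ and adds it to the dataset, giving $D_{t+1}$. It uses neither $n$ nor $\varepsilon$.

**Definition 3.** The **distortion** of $\psi$ is
$$\kappa(\psi)=\sup_{r\ne r'}\frac{|\psi(r)-\psi(r')|}{|r-r'|}\ \Big/\ \inf_{0<r\le1}\frac{\psi(r)-\psi(0)}{r}\ \in[1,\infty],$$
with $\kappa(\psi)=\infty$ if the infimum is not positive.

**Theorem 1.** *Let $\kappa(\psi)<\infty$, $K=\kappa(\psi)/\gamma$, and $\delta\in(0,1)$. In every environment in which $\varepsilon$ is $n$-achievable, and for every*
$$T\ \ge\ 276\,Kkn\log\frac{3}{\varepsilon\delta},$$
*the generator satisfies $\operatorname{Reg}(D_T)\le272K\varepsilon$ with probability at least $1-\delta$.*

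A learner attains this bound by planning optimally for any 1-Lipschitz interpolant of the labels. The proof is unchanged if each round adds further points, such as the rest of a trajectory. It also applies to $\psi$ of the mean of the $k$ nearest distances, with $K$ replaced by $kK$.

The main difficulty is that the competitor need not cover the space. It may leave large regions unexplored when all policies visit them alike, whereas the reward pays for novelty everywhere. The proof shows that the *differences* between policies are controlled by the progress of the greedy policy on at most $4n$ balls that the competitor is likely to hit.

The next result shows that both losses are real. Its environments have a single step and are finite subsets of Euclidean spaces, of dimension depending on the parameters.

**Theorem 2.** *Let $k\ge1$ and $\gamma=1$.*

*(a) Let $\psi$ be nonconstant and $0<\lambda<\kappa(\psi)$. There are $\varepsilon$ and $n$ such that, for every $T$, there is an environment in which $\varepsilon$ is $n$-achievable and $\operatorname{Reg}(D_T)\ge\lambda\varepsilon/4$ with probability one.*

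*(b) Let $\psi(1)>\psi(0)$, let $J\ge2$ be an integer, and let $\varepsilon=4^{-J}$. For every sufficiently large multiple $n$ of $2^{J+1}$, there is an environment in which $\varepsilon$ is $n$-achievable and, for $T\le kn(J-1)/5$, $\operatorname{Reg}(D_T)\ge\sqrt\varepsilon$ with probability at least $0.9$.*

Fix $k$ and take $\gamma=1$. Call $\psi$ *$C$-competitive* if some budget $T(n,\varepsilon)$ gives $\operatorname{Reg}(D_T)\le C\varepsilon$ with probability at least $1/2$ in every environment in which $\varepsilon$ is $n$-achievable. Theorems 1 and 2(a) give the following.

**Corollary 1.** *A nonconstant shape is $C$-competitive for some $C$ if and only if $\kappa(\psi)<\infty$. In that case the infimum of such $C$ lies in $[\kappa(\psi)/4,\ 272\kappa(\psi)]$.*

**Consequences for Entropy Rewards.** The BE reward of Suttle et al. (2025) has shape
$$\psi^B(r)=r\,e^{-\beta(\log(r+c))^\alpha}\big(\log(r+c)\big)^\alpha,\qquad\alpha,\beta>0.$$
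If $c>1$, the factor multiplying $r$ is positive and continuously differentiable on $[0,1]$. If $c=1$, it tends to zero with $r$. The Shannon shape is concave, so its distortion is $\psi'(0)/(\psi(1)-\psi(0))$. A power $r^p$ is not Lipschitz if $p<1$, and has chords of arbitrarily small slope if $p>1$. This gives the table below.

| Reward | Shape | Distortion |
|---|---|---|
| Shannon, $c>0$ | $\log(r+c)$ | $1/(c\log(1+1/c))$ |
| BE, $c>1$ | $\psi^B$ | finite for all $\alpha,\beta$ |
| BE, $c=1$ | $\psi^B$ | infinite for all $\alpha,\beta$ |
| Rényi, order $q<1$, dimension parameter $d$ | $r^{d(1-q)}$ | $1$ if $d(1-q)=1$, otherwise infinite |

The constant $c$ was introduced for numerical stability, but it decides whether the BE reward is competitive. The Shannon reward has distortion $1/\log2$ at $c=1$, and its distortion diverges as $c\to0$, where it approaches the unmodified entropy estimator.

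Each of these generators is itself a collection strategy. Hence no choice of entropy can improve on $\log(1+r)$, in the worst case over tasks, by more than the factors in Theorem 1.

Other shapes can suit other classes of tasks. For $0<p\le1$, Theorem 1 applied to the metric $\rho^p$ shows that $r^p$ is competitive for $p$-Hölder rewards.

**Minibatch Rewards.** Implementations often compute neighbors within a minibatch. We treat the stationary form of this scheme. Let $B$ be a dataset of $m$ independent draws from $\nu_*$. Call $\nu_*$ a *fixed point* if it is $\gamma$-greedy for the reward $x\mapsto\mathbb E\,\psi(R_k(x,B))$.

**Theorem 3.** *Under the assumptions of Theorem 1 on $\psi$ and the environment, let $m\ge4416\,Kkn\,(k+\log(1/\varepsilon))$ and let $\nu_*$ be any fixed point. A dataset $D$ of $m\lceil\log_2(4n/\delta)\rceil$ independent draws from $\nu_*$ satisfies $\operatorname{Reg}(D)\le742K\varepsilon$ with probability at least $1-\delta$.*

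## 4 Dataset Generation with Unknown Dynamics

We now remove knowledge of the environment from our generator and offline learner. The competitor keeps it.

**Setting.** Let $\mathcal S$ be a separable metric space of diameter at most 1, and let $\mathcal A$ be a compact metric space of diameter exactly 1. Give $\mathcal Z=\mathcal S\times\mathcal A$ the maximum metric $\rho$. An episode has $H$ steps. It starts from a random state $s_1$ and follows $s_{h+1}=F_h(z_h)$, where $z_h=(s_h,a_h)$. The initial law and the maps $F_h$ are unknown, but each $F_h$ is known to be $L$-Lipschitz.

A task is a sequence of 1-Lipschitz rewards $f_1,\dots,f_H$ on $\mathcal Z$, with value $\mathbb E_\pi\sum_hf_h(z_h)$. A dataset $D$ is a list of episodes, and $D_h$ denotes its step-$h$ pairs. The learner sees $f_h$ on $D_h$ for every $h$. Put
$$\Lambda_{H+1}=0,\qquad\Lambda_h=1+L\Lambda_{h+1},\qquad\Lambda=\Lambda_1=\sum_{i=0}^{H-1}L^i.$$
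Thus $\Lambda\le H$ if $L\le1$, while $\Lambda$ is exponential in $H$ for fixed $L>1$.

**Generator and Offline Learner.** The generator first plays an arbitrary episode. Before each later episode it computes, from $V_{H+1}=0$,
$$Q_h(z)=\min_{y\in D_h}\big[V_{h+1}(F_h(y))+\Lambda_h\rho(z,y)\big],\qquad V_h(s)=\max_aQ_h(s,a),\tag{2}$$
and it acts greedily with respect to $Q$. Given a task, the offline learner computes, from $V^-_{H+1}=0$,
$$Q^-_h(z)=\max_{y\in D_h}\big[f_h(y)+V^-_{h+1}(F_h(y))-\Lambda_h\rho(z,y)\big],\qquad V^-_h(s)=\max_aQ^-_h(s,a),\tag{3}$$
and it returns the greedy policy. Both use only recorded transitions.

Recursion (2) is a stepwise, zero-reward version of the optimistic nearest neighbor update of Yang et al. (2019). Optimism with zero reward appears in Zhang et al. (2020). The proof shows that (2) approximately maximizes the 1-NN distance reward. The competitive guarantee is the new part.

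**Theorem 4.** *Let $\varepsilon,\delta\in(0,1)$. In this setting, suppose that a collector and an offline learner, both knowing the environment, use $n$ episodes and with probability at least $1/2$ have regret at most $\varepsilon$ on all tasks simultaneously. Run (2) for*
$$T\ \ge\ 272\,\Lambda n\log\frac{3H}{\varepsilon\delta}$$
*episodes after the first. With probability at least $1-\delta$, the learner (3) has regret at most $136\Lambda\varepsilon$ on all tasks simultaneously.*

This comparison cannot extend to unknown stochastic transitions. Let two actions reach a rewarding state with probabilities $1/2\pm\theta$, and a second state otherwise. A competitor who knows the dynamics labels every pair in $O(1)$ episodes and has zero regret. Finding the better action without that knowledge requires testing the bias of a coin, which takes $\Omega(\theta^{-2})$ episodes.

## 5 Conclusion

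For noiseless Lipschitz tasks and known dynamics, the distortion of a nearest neighbor reward determines, up to an absolute constant, how closely its datasets compete with the best ones over all environments. For a fixed shape of finite distortion, the worst-case sample overhead has order $k\log(1/\varepsilon)$.

The results have limitations. The metric is fixed, whereas implementations often learn it. The constants are not optimized, and in high intrinsic dimension a constant factor in regret can correspond to many samples. The criterion is a worst case over tasks, so it does not rank values of $\alpha$ on a particular task. Noisy labels and learned metrics remain open.

## A Appendix

### A.1 Proofs of the Upper Bounds

Write $u_D(x)=R_1(x,D)$ and define
$$\Delta(D)=\sup\{(\nu-\nu')(f):\ \nu,\nu'\in\mathcal P,\ f\text{ is 1-Lipschitz},\ f|_D=0\}.$$
Adding points cannot increase $\Delta$. The first lemma is the standard radius-of-information argument (Traub et al., 1988).

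**Lemma 1.** $\Delta(D)/2\le\operatorname{Reg}(D)\le2\Delta(D)$.

*Proof.* If $f|_D=0$, a learner returns the same $\hat\nu$ for $f$ and $-f$. Its two regrets sum to at least $(\nu-\hat\nu)(f)+(\hat\nu-\nu')(f)=(\nu-\nu')(f)$. This gives the lower bound.

For the upper bound, let $\hat f$ be a 1-Lipschitz interpolant of the labels, for example $\hat f(x)=\min_{y\in D}[f(y)+\rho(x,y)]$. If $\hat\nu$ is $\xi$-optimal for $\hat f$, then
$$(\nu-\hat\nu)(f)\le\xi+(\nu-\hat\nu)(f-\hat f)\le\xi+2\Delta(D).$$
Let $\xi\to0$. ∎

Fix a strategy $S$ showing that $\varepsilon$ is $n$-achievable, with average law $\mu$. Condition on its success event, and write $\mathbb P_S,\mathbb E_S$ for the conditional law. Conditioning at most doubles probabilities. By Lemma 1 and a union bound,
$$\Delta(S)\le2\varepsilon\quad\mathbb P_S\text{-almost surely},\tag{4}$$
$$\mathbb P_S(S\cap A\ne\emptyset)\le2n\mu(A)\quad\text{for every Borel set }A\not\ni o.\tag{5}$$

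Define the median distance to the competitor's data,
$$v(x)=\min\{r\ge0:\ \mathbb P_S(u_S(x)\le r)\ge1/2\}.$$
Each $u_S$ is 1-Lipschitz, so $v$ is too. Also $v(o)=0$ and $v\le1$. The events $u_S(x)\le v(x)$ and $u_S(x)\ge v(x)$ each have probability at least $1/2$. The function $v$ is deterministic and is used only in the analysis.

The next two lemmas use (5) but not (4). The selection of balls follows the clustering step in facility location rounding (Shmoys et al., 1997).

**Lemma 2.** *For every $\eta>0$ there are centers $c_0=o,c_1,\dots,c_N$, with $N\le4n$, such that the closed balls $A_j$ of radius $r_j=v(c_j)$ around $c_j$ are disjoint and $\mu(A_j)\ge1/(4n)$ for $j\ge1$. Moreover, every $x$ has an index $j$ with*
$$\max\{r_j,\rho(x,c_j)\}\le2v(x)+\eta.$$

*Proof.* Let $A(x)$ be the closed ball of radius $v(x)$ around $x$. Start with $c_0=o$. For $j\ge1$, consider the points $x$ for which $A(x)$ misses $A_0,\dots,A_{j-1}$. Stop if there are none. Otherwise choose $c_j$ among them with $v(c_j)$ within $\eta$ of the infimum.

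The ball $A_j$ does not contain $o$ and meets $S$ with probability at least $1/2$. By (5), $\mu(A_j)\ge1/(4n)$. So the process stops with $N\le4n$.

Given $x$, let $j$ be the first index for which $A(x)$ meets $A_j$. Either $j=0$ or $x$ was a candidate at step $j$. In both cases $r_j\le v(x)+\eta$. Since the balls meet, $\rho(x,c_j)\le v(x)+r_j$. ∎

For a dataset $D$, define a potential and a progress function:
$$\Phi(D)=\sum_{j=1}^N\sum_{i=1}^k\big(R_i(c_j,D)-r_j\big)_+,$$
$$\varphi_D(x)=\max_{0\le j\le N}\big(R_k(c_j,D)-\max\{r_j,\rho(x,c_j)\}\big)_+.$$
The term $j=0$ in $\varphi_D$ vanishes, because $R_k(o,D)=0$.

**Lemma 3.** *For every dataset $D$:*

*(a) $\varphi_D$ is 1-Lipschitz and $0\le\varphi_D\le R_k(\cdot,D)\le4v+2\eta+\varphi_D$.*

*(b) Adding a point $x$ decreases $\Phi$ by at least $\varphi_D(x)$.*

*(c) $\Phi(D)\le4kn\,\mu(\varphi_D)\le4kn$.*

*Proof.* (a) Each term in the maximum is 1-Lipschitz in $x$. Each is at most $R_k(x,D)$, because $R_k(c_j,D)-\rho(x,c_j)\le R_k(x,D)$. For the index $j$ from Lemma 2,
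$$\varphi_D(x)\ge R_k(c_j,D)-(2v(x)+\eta)\ge R_k(x,D)-2(2v(x)+\eta).$$

(b) No summand of $\Phi$ increases. If $\rho(x,c_j)<R_k(c_j,D)$, the new distance replaces the largest of the $k$ nearest distances to $c_j$. The inner sum for $j$ then falls by
$$\max\{R_k(c_j,D),r_j\}-\max\{\rho(x,c_j),r_j\},$$
which is at least the $j$th term of $\varphi_D(x)$. Otherwise that term is zero.

(c) On $A_j$ we have $\varphi_D\ge(R_k(c_j,D)-r_j)_+$, which is at least $1/k$ times the inner sum for $j$. Integrate over the disjoint balls. Finally, $\varphi_D\le1$. ∎

We next transfer the competitor's guarantee from the random set $S$ to the function $v$. We cannot bound $\nu(v)$, which may be much larger than $\varepsilon$. Instead, we write a Lipschitz function below $v$ as an average of Lipschitz functions that vanish on $S$.

**Lemma 4.** *Let $g$ be $\lambda$-Lipschitz with $0\le g\le\lambda v+w$, where $\lambda>0$ and $w\ge0$ is bounded and measurable. For all $\nu,\nu'\in\mathcal P$,*
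$$(\nu-\nu')(g)\le8\lambda\varepsilon+\nu(w).$$

*Proof.* First take $\lambda=1$ and $w=0$. The map $\tau\mapsto\mathbb E_S\min\{u_S(x),\tau\}$ is continuous, vanishes at zero, and has slope at least $1/2$ on $[0,v(x)]$. So there is a unique $\tau(x)\in[0,v(x)]$ with
$$g(x)=2\,\mathbb E_S\min\{u_S(x),\tau(x)\}.\tag{6}$$

We claim that $\tau$ is 2-Lipschitz. Suppose $\tau(x)\ge\tau(y)$ and put
$$Z=\min\{u_S(x),\tau(x)\}-\min\{u_S(y),\tau(y)\}.$$
We always have $Z\ge-\rho(x,y)$. On the event $u_S(x)\ge v(x)$, which has probability at least $1/2$, we have $Z\ge\tau(x)-\tau(y)$. Hence
$$\rho(x,y)\ge g(x)-g(y)=2\,\mathbb E_SZ\ge\tau(x)-\tau(y)-\rho(x,y),$$
which proves the claim.

Thus $\min\{u_S,\tau\}$ is 2-Lipschitz and vanishes on $S$. By (6), Fubini's theorem, and (4),
$$(\nu-\nu')(g)\le4\,\mathbb E_S\Delta(S)\le8\varepsilon.$$

In general, write $g=\min\{g,\lambda v\}+(g-\lambda v)_+$. By scaling, the first part contributes at most $8\lambda\varepsilon$. The second lies between $0$ and $w$, so it contributes at most $\nu(w)$. ∎

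The following lemma is where the reward shape enters.

**Lemma 5.** *Let $R$ and $\varphi$ be 1-Lipschitz with $0\le\varphi\le R\le4v+\varepsilon+\varphi$. Let $\kappa\ge1$, and let $U$ be $\kappa$-Lipschitz with $R\le U\le\kappa R$. Let $\nu_*$ be $\gamma$-greedy for $U$, and put $K=\kappa/\gamma$ and $b=\nu_*(\varphi)$. For every $\nu\in\mathcal P$ and every 1-Lipschitz $f$ with $|f|\le R$,*
$$|(\nu-\nu_*)(f)|\le68K\max\{\varepsilon,b\}.$$
*In particular, $\mu(\varphi)\le69Kb$ if $b>\varepsilon$.*

*Proof.* Put $\theta=33\varepsilon+b$. Lemma 4 with $\lambda=4$ and $w=\varepsilon+\varphi$ gives
$$(\nu_*-\nu)(g)\le\theta\quad\text{for every }\nu\in\mathcal P\text{ and every 1-Lipschitz }g\text{ with }0\le g\le R.\tag{7}$$

Taking $g=U/\kappa$ shows that $\nu_*(U)-\inf_\nu\nu(U)\le\kappa\theta$. By (1),
$$\sup_\nu\nu(U)-\nu_*(U)\le(1/\gamma-1)\kappa\theta.$$

The function $g=(U-f)/(\kappa+1)$ is also admissible in (7). Therefore
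$$(\nu-\nu_*)(f)=(\nu-\nu_*)(U)+(\kappa+1)(\nu_*-\nu)(g)\le(K+1)\theta\le68K\max\{\varepsilon,b\}.$$
The same holds for $-f$. For the last claim, take $\nu=\mu$ and $f=\varphi$. ∎

**Lemma 6.** *Let $M\ge11$ and $G\ge1$. Let $\Phi_t$ and $b_t$ be nonnegative adapted processes with $\Phi_0\le MG$ and $\mathbb E[\Phi_{t+1}\mid\mathcal F_t]\le\Phi_t-b_t$. Suppose that $\Phi_t\le Mb_t$ whenever $b_t>\varepsilon$. If $T\ge M\log(3G/(\varepsilon\delta))$, then with probability at least $1-\delta$ some $t<T$ has $b_t\le\varepsilon$.*

*Proof.* Let $\sigma$ be the first $t$ with $b_t\le\varepsilon$, and let $e_t=\mathbb E[\Phi_t\mathbf 1_{\sigma>t}]$. Then
$$e_{t+1}\le e_t-\mathbb E[b_t\mathbf 1_{\sigma>t}]\le e_t-\max\{e_t/M,\ \varepsilon\,\mathbb P(\sigma>t)\}.$$
The first term of the maximum gives $e_{t_1}\le M\varepsilon\delta$ for $t_1=\lceil M\log(G/(\varepsilon\delta))\rceil$.

Put $t_2=t_1+\lceil M\rceil-1$. Summing the second term from $t_1$ to $t_2$ gives $M\varepsilon\,\mathbb P(\sigma>t_2)\le e_{t_1}$, so $\mathbb P(\sigma>t_2)\le\delta$. Since $M+1\le M\log3$, we have $t_2<T$. ∎

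For the next two proofs, take $\eta=\varepsilon/2$ and $M=276Kkn$. Condition (1) is invariant under increasing affine maps of the reward. We may therefore assume that $\psi$ is $\kappa$-Lipschitz with $r\le\psi(r)\le\kappa r$, where $\kappa=\kappa(\psi)$.

**Proof of Theorem 1.** Let $\mathcal F_t$ be the history up to and including the choice of $\nu_t$. Put $\Phi_t=\Phi(D_t)$ and $b_t=\nu_t(\varphi_{D_t})$. Lemma 3 gives $\Phi_0\le M$ and $\mathbb E[\Phi_{t+1}\mid\mathcal F_t]\le\Phi_t-b_t$.

By Lemma 3(a), Lemma 5 applies to $R=R_k(\cdot,D_t)$, $\varphi=\varphi_{D_t}$, and $U=\psi(R)$. If $b_t>\varepsilon$, Lemmas 3(c) and 5 give
$$\Phi_t\le4kn\cdot69Kb_t=Mb_t.$$
By Lemma 6 with $G=1$, with probability at least $1-\delta$ some $t<T$ has $b_t\le\varepsilon$.

At that time, every 1-Lipschitz $f$ vanishing on $D_t$ satisfies $|f|\le R_1(\cdot,D_t)\le R$. Comparing both $\nu$ and $\nu'$ with $\nu_t$ in Lemma 5 gives $\Delta(D_t)\le136K\varepsilon$. By Lemma 1, $\operatorname{Reg}(D_T)\le2\Delta(D_T)\le272K\varepsilon$. ∎

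**Proof of Theorem 3.** Put
$$R=\mathbb E R_k(\cdot,B),\qquad\varphi=\mathbb E\varphi_B,\qquad U=\mathbb E\psi(R_k(\cdot,B)),\qquad b=\nu_*(\varphi).$$
The inequalities and Lipschitz bounds required by Lemma 5 are preserved by averaging, so that lemma applies.

*Step 1: $b\le\varepsilon$.* Suppose not. Lemmas 3(c) and 5 give $\mathbb E\Phi(B)\le Mb$. By Lemma 3(b), one more independent draw from $\nu_*$ decreases $\mathbb E\Phi(B)$ by at least $b$. We now bound this decrease from above.

Let $N_{j,r}$ be the number of elements of $B$ in the closed ball of radius $r$ around $c_j$. Then
$$\Phi(B)=\sum_{j=1}^N\int_{r_j}^1(k-N_{j,r})_+\,dr.$$
If the ball has $\nu_*$-mass $p$, the expected decrease of the integrand is $p\,\mathbb P(N_{j,r}<k)$.

Put $p_0=1/(2M)$, so that $mp_0\ge8(k+\log(1/\varepsilon))$. If $p\le p_0$, the decrease is at most $p_0\,\mathbb E(k-N_{j,r})_+$. If $p>p_0$, use the Chernoff bound $\mathbb P(\operatorname{Bin}(m,p)\le mp/2)\le e^{-mp/8}$. Since $pe^{-mp/8}$ is decreasing for $p\ge8/m$, the decrease is at most $p_0e^{-mp_0/8}\le p_0\varepsilon$. Hence
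$$b\le p_0\,\mathbb E\Phi(B)+4np_0\varepsilon\le b/2+\varepsilon/2,$$
which contradicts $b>\varepsilon$.

*Step 2: passing to $D$.* By Markov's inequality, a batch $B$ satisfies $R_k(c_j,B)\le2R(c_j)$ with probability at least $1/2$. The dataset $D$ contains $\lceil\log_2(4n/\delta)\rceil$ independent batches. So with probability at least $1-\delta$, we have $R_k(c_j,D)\le2R(c_j)$ for all $j$, the case $j=0$ being trivial. On this event, the index from Lemma 2 gives
$$R_k(x,D)\le2R(x)+3\rho(x,c_j)\le2R(x)+6v(x)+\tfrac32\varepsilon.$$

Let $f$ be 1-Lipschitz and vanish on $D$. Write $f=f_0+f_+-f_-$, where $f_0$ is $f$ clipped to $[-2R,2R]$ and $f_\pm=(\pm f-2R)_+$. Lemma 5 applied to $f_0/2$ gives $(\nu-\nu')(f_0)\le272K\varepsilon$.

Each $f_\pm$ is 3-Lipschitz and lies between $0$ and $6v+\frac32\varepsilon$. By Lemma 4 with $\lambda=6$, each contributes at most $49.5\varepsilon$. Thus $\Delta(D)\le371K\varepsilon$, and Lemma 1 completes the proof. ∎

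**Proof of Theorem 4.** For the generator's current dataset, let $u_h$ be the distance to $D_h$. Let $\pi_D$ be the greedy policy of (2), and put $W=\mathbb E V_1(s_1)$. By backward induction, adding data cannot increase $W$.

*Step 1: $W$ tracks the nearest neighbor reward.* The functions $Q_h$ and $V_h$ are $\Lambda_h$-Lipschitz, so $V_{h+1}\circ F_h$ is $(\Lambda_h-1)$-Lipschitz. By (2),
$$u_h(z)\le Q_h(z)-V_{h+1}(F_h(z))\le2\Lambda u_h(z).$$
Summing along trajectories gives
$$\sup_\pi\mathbb E_\pi\sum_hu_h(z_h)\ \le\ W\ \le\ 2\Lambda\,\mathbb E_{\pi_D}\sum_hu_h(z_h).\tag{8}$$

*Step 2: the learner's regret is at most $2W$ on every task.* The function $f_h+V^-_{h+1}\circ F_h$ is $\Lambda_h$-Lipschitz, so it is at least $Q^-_h$. Hence the returned policy has value at least $\mathbb EV^-_1(s_1)$.

The optimal action-value function $Q^*_h$ is also $\Lambda_h$-Lipschitz. For every $y\in D_h$,
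$$Q^*_h(z)-Q^-_h(z)\le(V^*_{h+1}-V^-_{h+1})(F_h(y))+2\Lambda_h\rho(z,y).$$
Minimizing over $y$ and using backward induction gives $Q^*_h-Q^-_h\le2Q_h$ and $V^*_h-V^-_h\le2V_h$. This proves the claim.

*Step 3: the competitor covers every policy.* Define $\Delta$ using tasks $(f_h)$ in which each $f_h$ vanishes on the step-$h$ data. Condition on the competitor's success. The lower bound argument of Lemma 1 gives $\Delta(S)\le2\varepsilon$.

Choose actions $a^0,a^1$ at distance 1, and let $\pi^i$ always play $a^i$. Let $u_{S,h}$ be the distance to $S_h$. The task $(u_{S,h})_h$ shows that, for every $\pi$,
$$\mathbb E_\pi\sum_hu_{S,h}(z_h)\le\mathbb E_{\pi^0}\sum_hu_{S,h}(z_h)+\Delta(S).$$
The task $f_h(s,a)=\min\{u_{S,h}(s,a),\rho_{\mathcal A}(a,a^1)\}$ vanishes on the data. It equals $u_{S,h}$ under $\pi^0$ and is zero under $\pi^1$. So the expectation on the right is at most $\Delta(S)$, and the left side is at most $4\varepsilon$.

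Let $v_h$ be the median of $u_{S,h}$, defined as before. Since $v_h\le2\,\mathbb E_Su_{S,h}$,
$$\sup_\pi\mathbb E_\pi\sum_hv_h(z_h)\le8\varepsilon.\tag{9}$$

*Step 4: the potential.* Adjoin to $\mathcal Z$ a dummy point $o$ at distance 1 from all others. This does not change the distance from a point of $\mathcal Z$ to a nonempty dataset. Let $\mu_h$ be the average law of the competitor's step-$h$ pairs. Then (5) holds at each step.

Apply Lemmas 2 and 3 at each step, with $k=1$ and $\eta=\varepsilon/(2H)$. Let $\Phi$ be the sum of the $H$ potentials, and let $b=\mathbb E_{\pi_D}\sum_h\varphi_h(z_h)$, where $\varphi_h$ is the step-$h$ progress function. An episode decreases $\Phi$ by at least $b$ in expectation, and $\Phi\le4nH$.

The sequence $(\mu_h)_h$ comes from a mixture of policies. By Lemma 3, (8), and (9),
$$\Phi\le4n\sum_h\mu_h(u_h)\le4nW,\qquad W\le2\Lambda(33\varepsilon+b).$$
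Thus $b>\varepsilon$ implies $\Phi\le272\Lambda nb$. Apply Lemma 6 with $M=272\Lambda n$ and $G=H$. With probability at least $1-\delta$, some round has $b\le\varepsilon$. From then on $W\le68\Lambda\varepsilon$, and Step 2 completes the proof. ∎

### A.2 Proofs of the Lower Bounds

**Proof of Theorem 2(a).** Since $\psi$ is nonconstant and $\lambda<\kappa(\psi)$, there are $r\ne r'$ in $[0,1]$ and $r_0\in(0,1]$ with
$$\frac{\psi(r')-\psi(r)}{|r'-r|}>\lambda\,\frac{\psi(r_0)-\psi(0)}{r_0}.$$
If the infimum in Definition 3 is positive, this follows from the definition. Otherwise, choose any pair with $\psi(r')>\psi(r)$ and then choose $r_0$.

Pick $p,p_0\in(0,1/4]$ with $p_0r_0=\lambda p|r-r'|$. Then
$$\Gamma:=p\big(\psi(r')-\psi(r)\big)-p_0\big(\psi(r_0)-\psi(0)\big)>0.$$
Set $\varepsilon=2p|r-r'|$ and $n=\lceil1/p_0\rceil$.

Let $e_0,\dots,e_\ell$ be orthonormal vectors and let $o=0$. Consider two actions with laws
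$$\nu=\frac p\ell\sum_{i=1}^\ell\delta_{re_i}+p_0\delta_{r_0e_0}+(1-p-p_0)\delta_0,\qquad\nu'=\frac p\ell\sum_{i=1}^\ell\delta_{r'e_i}+(1-p)\delta_0.$$

With probability at least $1-1/e$, a set $S$ of $n$ draws from $\nu$ contains $r_0e_0$. Then $\Delta(S)\le p|r-r'|$. So $\varepsilon$ is $n$-achievable for every $\ell$.

Suppose the generator has played only $\nu'$ in its first $t<T$ rounds. If the dataset has no nonzero point on axis $i$, then $R_k(se_i,D_t)=s$ for $s\ge0$, because the $k$ copies of the origin are nearest. This holds for $i=0$ and for all but at most $T$ other axes. On the remaining axes, the distances that occur lie in $\{0,r,r',|r-r'|\}$.

The expected reward of $\nu'$ therefore exceeds that of $\nu$ by $\Gamma+O(T/\ell)$, with an implied constant independent of $\ell$. For large $\ell$ this is positive. By induction, the generator plays $\nu'$ in all $T$ rounds.

The task $f(x)=\langle x,e_0\rangle$ then vanishes on $D_T$, and $(\nu-\nu')(f)=p_0r_0$. Lemma 1 gives $\operatorname{Reg}(D_T)\ge p_0r_0/2=\lambda\varepsilon/4$. ∎

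**Proof of Theorem 2(b).** Let $\mathcal X$ be the vertex set of a regular simplex with unit edges. Partition it into $\{o\}$ and sets $X_1,\dots,X_J$ with $|X_j|=n2^{-j-1}$. There are two kinds of actions.

- For each $x\in X_j$, a *single* action yields $x$ with probability $2^{1-j}$, and $o$ otherwise.
- For each $(x_1,\dots,x_J)\in\prod_jX_j$, a *joint* action yields $x_j$ with probability $2^{-j}$ for each $j$, and $o$ otherwise.

The competitor plays $n$ joint actions, choosing each $x_j$ unseen whenever possible. Its number of visits to $X_j$ is binomial with mean $2|X_j|$. As $n\to\infty$, it sees all of $\mathcal X$ with probability tending to one, and its regret is then zero. So $\varepsilon$ is $n$-achievable for large $n$.

For the generator, normalize $\psi(0)=0$ and $\psi(1)=1$. A state has reward 1 if it has fewer than $k$ copies in the dataset, and reward 0 otherwise. Let $j$ be the first class containing a state of reward 1. A single action on such a state has value $2^{1-j}$. Every other single action has a smaller value. Every joint action has value at most $\sum_{i=j}^J2^{-i}<2^{1-j}$.

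The generator therefore completes the classes in order, using only single actions. Class $j$ takes a sum of $k|X_j|$ independent geometric times with success probability $2^{1-j}$. This sum has mean $kn/4$. By the law of large numbers, for large $n$ the first $J-1$ classes take more than $kn(J-1)/5$ rounds with probability at least $0.9$.

Until then, no state of $X_J$ has been seen. The indicator of a state $x\in X_J$ is 1-Lipschitz and vanishes on $D_T$. Comparing the single action on $x$ with a single action on $X_1$ gives $\Delta(D_T)\ge2^{1-J}$. By Lemma 1, $\operatorname{Reg}(D_T)\ge2^{-J}=\sqrt\varepsilon$. ∎
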